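# The Sample Complexity of Hierarchical Reinforcement Learning at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax sample complexity of hierarchical reinforcement learning (HRL) for hierarchies of any depth, when the policies of all levels are learned in parallel. The rate is obtained by composing one function per level, which bounds how far a nearly optimal subproblem policy can move the dynamics seen by the level above. If these bounds are linear with slopes $\kappa_1,\dots,\kappa_L$, the rate is proportional to $\prod_\ell(1+\kappa_\ell)^2$, up to logarithmic factors. We also answer the question of Jonsson et al. (2026) on whether sample-efficient HRL requires goal-directed subproblems. At fixed depth it does not: a single algorithm learns every well-posed hierarchy. At large depth, subproblems with one goal state need polynomially many episodes, while two goal states can force exponentially many. Finally, merely matching the value of the hierarchical solution is NP-hard, although planning is easy and polynomially many episodes suffice.

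## 1 Introduction

Hierarchical reinforcement learning (HRL) organizes a task into levels of subproblems. Each subproblem maximizes its own reward and acts by calling subproblems of the level below. The usual solution concept is recursive optimality (Dietterich, 2000), in which every subproblem is solved optimally given the solutions beneath it. An estimation error at one level therefore changes the problem that the next level has to solve.

Jonsson, Kaufmann, Tedeschi and Steccanella (2026) control this effect for one level of subproblems. They assume that a subproblem policy with regret $r$ moves the high-level dynamics by at most $r$, and they prove a polynomial sample complexity bound. They ask whether sample-efficient HRL is confined to goal-directed subproblems, and which other conditions make it learnable.

We study all conditions of this form, at all depths. Suppose that regret $r$ at level $\ell$ moves the dynamics by at most $\omega_\ell(r)$, where $\omega_\ell$ is concave. We show that the level turns an error $x$ into an error $x+\omega_\ell(x)$, and that no algorithm can avoid this. For $L$ levels of subproblems and $\omega_\ell(r)=\kappa_\ell r$ with $\kappa_1\ge1$, the minimax number of episodes is
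$$
\widetilde\Theta\Big(\frac{SA\,(S+\log(1/\delta))}{\varepsilon^2}\;\mathbf H\prod_{\ell=1}^L(1+\kappa_\ell)^2\Big). \tag{1}
$$
Here $S$ and $A$ count the primitive states and actions, $\mathbf H$ is the number of lowest-level calls per episode, and returns lie in $[0,1]$. The first fraction alone suffices to learn a near-optimal flat policy. The remaining factor, which is $\mathbf H4^L$ under the condition of Jonsson et al., is the worst-case price of following the hierarchy.

Four further results complete the picture.

- A polynomial-time algorithm attains (1) with $1+2\kappa_\ell$ in place of $1+\kappa_\ell$.
- Learnability needs no condition beyond uniqueness of the dynamics induced by optimal subproblem policies.
- The exponential dependence on depth disappears when each subproblem has one goal state, and it reappears with two.
- Asking only for a policy at least as good as the recursively optimal one is statistically easy but NP-hard.

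Section 2 develops the estimation tools and Section 3 defines deep hierarchies. Section 4 presents the algorithms and theorems. Section 5 discusses earlier work, and Section 6 describes the limitations. The proofs are in the appendices.

**Notation.** We write $\mathrm{TV}$ for total variation distance and $\mu\wedge\nu$ for the pointwise minimum of two measures. The *missing mass* of a sub-probability measure is one minus its total mass. We let $\varepsilon,\delta\in(0,1)$ and
$$d=SA\,(S+\log(1/\delta)).$$
For episodes of $N$ primitive steps, $\widetilde O(X)$ means $O(X\log^2(NX))$. All hidden constants are absolute, and in particular independent of the depth.

## 2 Reinforcement Learning

An unknown kernel $P$ acts on $S\ge2$ primitive states and $A$ actions. An episode contains $N$ transitions drawn from $P$. Between transitions, the learner's decisions and a known, possibly randomized, finite mechanism determine the next state-action pair. A *behavior* is any rule that makes these decisions from the history of the episode.

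**Estimating transitions.** Let $n^t(s,a)$ be the visit counts and $\widehat P^t$ the empirical kernel after $t$ episodes. Define
$$\beta(n)=\log(2SA/\delta)+(S-1)\log\big(\mathrm e(1+n/(S-1))\big).$$
The confidence set $\mathcal C^t$ contains the kernels $Q$ such that, for each visited pair,
$$n^t(s,a)\,\mathrm{KL}\big(\widehat P^t(\cdot|s,a)\,\|\,Q(\cdot|s,a)\big)\le\beta(n^t(s,a)).$$

**Alarms.** We measure uncertainty through a fictitious event. Just before each transition from $(s,a)$, an *alarm* rings independently with probability
$$b^t(s,a)=\min\{1,\;4\beta(n^t(s,a))/n^t(s,a)\},$$
which equals $1$ for unvisited pairs. Fix $t$ and a behavior, run for an episode or for part of one. Let $u_Q$ be the probability that some alarm rings under kernel $Q$, and let $\widehat u$ be this probability under $\widehat P^t$. The *alarm-free law* assigns to each complete history the probability that it occurs with no alarm.

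**Lemma 2.1.** *Let $P,Q\in\mathcal C^t$. Then:*

1. *$\widehat u/4\le u_Q\le9\widehat u/4$.*
2. *The minimum of the alarm-free laws under $\widehat P^t$ and $Q$ has missing mass at most $2\sqrt{\widehat u}$.*
3. *The minimum of the alarm-free laws under $P$ and $Q$ has missing mass at most $3\sqrt{u_P}$.*

**Lemma 2.2.** *For any algorithm, the following event $\mathcal E$ has probability at least $1-\delta$. The true kernel lies in $\mathcal C^t$ for all $t$. Moreover, if each of the first $T$ episodes uses a behavior with $\widehat u>\gamma>0$, then $T=\widetilde O(d/\gamma)$.*

These lemmas give our non-hierarchical benchmark, a variant of known bounds for reward-free exploration.

**Proposition 2.3.** *Suppose that a known return lies in $[0,1]$ almost surely under every behavior. With probability at least $1-\delta$, a behavior within $\varepsilon$ of the best can be identified in $\widetilde O(d/\varepsilon^2)$ episodes.*

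## 3 Hierarchical Reinforcement Learning

A *hierarchy of depth $L$* has levels $1,\dots,L+1$. Each level has finite state and action sets and a horizon $H_\ell\ge1$. Each level $\ell\le L$ also has finitely many subproblems. A *call* $c=(k,x)$ runs subproblem $k$ for $H_\ell$ steps from state $x$. Its final state is its *exit*.

- A step of level $1$ is a primitive transition drawn from $P$.
- A step of level $\ell\ge2$, in state $x$ with action $a$, makes the call $g_\ell(x,a)$ at level $\ell-1$. It observes the exit $y$ and moves to $x'\sim f_\ell(\cdot|x,a,y)$.
- An episode is one run of level $L+1$, the *root*, from a fixed state.

We only consider calls in the range of the maps $g_\ell$. Each subproblem has a nonnegative *local reward*, which is a function of its step $(x,a,y,x')$, with $y=x'$ at level $1$. The root receives a nonnegative *task reward* for each step of level $L$. This reward may depend on that step and on the current root state and action. Everything except $P$ is known, and the known functions may depend on the step index.

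We write $n_1=1$ and $n_\ell=H_2\cdots H_\ell$, so that $\mathbf H=n_{L+1}$ and $N=\mathbf HH_1$. A kernel is *normalized* if, under every behavior, the local return of each call and the task return of an episode are almost surely at most $1$. We assume throughout that $P$ is normalized.

**Recursive optimality.** A *hierarchical policy* $\pi$ assigns a deterministic, step-dependent Markov policy to each subproblem and to the root. Its expected task return is $\mathbf V_P^\pi$. Once the lower levels are fixed, each subproblem is an ordinary Markov decision process (MDP). We write $V^\pi(c)$ and $\mu^\pi(c)$ for the local value and exit law of a policy $\pi$ in call $c$.

A hierarchical policy is *recursively optimal* if each of its policies, including the root's, is optimal in the MDP defined by its lower levels. Given $P$, such a policy is found by dynamic programming, one level at a time.

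**Conditions for PAC-learnability.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $\omega_1,\dots,\omega_L$ be moduli.

**Assumption 3.1.** *Let $\pi^*$ be any recursively optimal policy, with local values $V^*$ and exit laws $\mu^*$. Let $c$ be a call of level $\ell\le L$, and let $\pi$ be any policy for that level, run with the lower levels of $\pi^*$. With $r=V^*(c)-V^\pi(c)$,*
$$\mathrm{TV}(\mu^\pi(c),\mu^*(c))\le\omega_\ell(r).$$
*If $\ell=L$, then at each root step that makes call $c$, the expected task rewards of $\pi$ and $\pi^*$ also differ by at most $\omega_L(r)$.*

By induction on the level, all recursively optimal policies then have the same exit laws and the same value $\mathbf V_P^*$. Following Jonsson et al. (2026), the learner must return a hierarchical policy $\widehat\pi$ that is *$\varepsilon$-accurate*:
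$$|\mathbf V_P^{\widehat\pi}-\mathbf V_P^*|\le\varepsilon.$$

Their sparse-reward setting is covered by $L=1$ and $\omega_1(r)=r$. Their general setting, with $H=H_1$, is covered after rescaling the rewards, which gives $\omega_1(r)=Hr$ and accuracy $\varepsilon/(\mathbf HH)$.

We call $P$ *well-posed* if the differences in Assumption 3.1 vanish whenever $r=0$. This is the uniqueness property that Jonsson et al. require for the target to be defined. Since there are finitely many policies, a kernel is well-posed exactly when it satisfies Assumption 3.1 for some linear moduli.

**A betting example.** Say that a call *signals* $\theta\in\{+,-\}$ with strength $x$ if its optimal exit is $\theta$ with probability $x$ and a neutral state $\circ$ otherwise.

A *betting level* has one entry state for each call $c$ of the level below. Its first action is a bet $b\in\{+,-\}$, and later actions have no effect. It makes call $c$ exactly $H_\ell$ times and remembers the first non-neutral exit.

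- If there is such an exit $y$, the level exits in $y$ and earns local reward $1$ if $y=b$.
- Otherwise it earns nothing. It exits in $b$ with a known probability $w$, and in $\circ$ with probability $1-w$.

**Proposition 3.2.** *Suppose that each call below signals some sign with strength $x\in(0,1)$. Let $z=1-(1-x)^{H_\ell}$, assume $z+\omega_\ell(z)\le1$, and set $w=\omega_\ell(z)/(1-z)$. Then the betting level satisfies the $\mathrm{TV}$ condition of Assumption 3.1, and it signals the same signs with strength $z+\omega_\ell(z)$.*

Thus an optimal subproblem adds its own knowledge of the sign to the signal that it receives. We show next that no hierarchy amplifies errors faster.

## 4 The Alarm-VS and Alarm-VI Algorithms

Define $\phi_\ell(x)=x+\omega_\ell(x)$ and
$$
\Phi_1=\phi_1,\qquad\Phi_\ell(\eta)=\phi_\ell\big(H_\ell\,\Phi_{\ell-1}(\eta)\big),\qquad\Phi=H_{L+1}\Phi_L .
$$
These functions are concave, strictly increasing and zero at zero. Also $\Phi(\eta)\ge\mathbf H\eta$.

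Our first algorithm is given a class $\mathfrak P$ of normalized kernels that contains $P$.

> **Algorithm 1: Alarm-VS (version space).** For $t=0,1,\dots$:
> 1. Look for a hierarchical policy $\widehat\pi$ such that $|\mathbf V_Q^{\widehat\pi}-\mathbf V_Q^\pi|\le\varepsilon$ for every $Q\in\mathfrak P\cap\mathcal C^t$ and every $\pi$ that is recursively optimal for $Q$. If there is one, return it.
> 2. Otherwise collect an episode with a behavior that maximizes $\widehat u$.

**The minimax rate.** Fix $S$, $A$, the horizons and the moduli. Let $T^*(\varepsilon,\delta)$ be the least $T$ such that every hierarchy with these parameters admits the following guarantee. On each kernel satisfying Assumption 3.1, with probability at least $1-\delta$, the learner stops within $T$ episodes and is $\varepsilon$-accurate. The learner may explore with arbitrary behaviors.

**Theorem 4.1.** *For every depth, all horizons and all moduli, Alarm-VS achieves*
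$$T^*(\varepsilon,\delta)=\widetilde O\Big(\frac{d}{\mathbf H\,\Phi^{-1}(\varepsilon/3)^2}\Big).$$
*Suppose that $S\ge6$, $A\ge2$, $H_1\ge2$, $\varepsilon\le1/50$, $\delta\le1/10$, and $\omega_1(r)\ge r$ on $[0,1]$. Then*
$$T^*(\varepsilon,\delta)=\Omega\Big(\frac{d}{\mathbf H\,\Phi^{-1}(6\varepsilon)^2}\Big).$$

The proof is in Appendix D. The bounds agree up to logarithms and a constant rescaling of $\varepsilon$. Neither involves the number of subproblems or of high-level states.

For linear moduli, $\Phi(\eta)=\eta\mathbf H\prod_\ell(1+\kappa_\ell)$, which gives (1). Weaker conditions can be far more expensive. If $\omega_\ell(r)=\sqrt r$ and $\mathbf H=1$, then $\Phi(\eta)\ge\eta^{2^{-L}}$, so $\Omega(d\,(6\varepsilon)^{-2^{L+1}})$ episodes are necessary.

The difficulty in the upper bound is that losing even a constant per level changes the rate exponentially. We avoid this loss by comparing two plausible kernels through a single behavior. In each call, this behavior follows the kernel with the larger optimal value. The disagreement between the two recursively optimal policies can then be charged to its alarm probability.

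**A polynomial-time algorithm.** In the *empirical model*, transitions follow $\widehat P^t$, an alarm ends the episode, and only completed steps are rewarded. Hats denote values in this model.

> **Algorithm 2: Alarm-VI (value iteration), with parameter $\eta$.** For $t=0,1,\dots$:
> 1. For $\ell=1,\dots,L$, keep the policies already chosen below level $\ell$.
>    - If $\ell=1$, let $E^\pi(c)=\eta+\widehat u^\pi(c)/\eta$. Otherwise let $E^\pi(c)$ be the expected sum of $e(c')$ over the calls $c'$ that $\pi$ starts in the empirical model.
>    - For each subproblem, choose $\pi$ to maximize $\widehat V^\pi+E^\pi$. Set $e(c)=E^\pi(c)+\omega_\ell(2E^\pi(c))$.
> 2. Define $E^\pi$ at the root in the same way, and choose the root policy to maximize $\widehat{\mathbf V}^\pi+2E^\pi$.
> 3. If the resulting hierarchical policy has $\widehat u\le\mathbf H\eta^2$, return it. Otherwise use it to collect an episode.

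Each maximization is backward induction with an additive bonus. Planning therefore takes polynomially many arithmetic operations in the size of the hierarchy, even when the flat state space is exponentially large. Exploration uses only hierarchical policies.

**Theorem 4.2.** *Let $\overline\Phi$ be defined like $\Phi$, using the moduli $r\mapsto\omega_\ell(2r)$, and let $\overline\Phi(2\eta)=\varepsilon/3$. Under Assumption 3.1, with probability at least $1-\delta$, Alarm-VI returns an $\varepsilon$-accurate policy after $\widetilde O(d/(\mathbf H\eta^2))$ episodes.*

The proof is in Appendix E. For linear moduli the bound is (1) with $1+2\kappa_\ell$ in place of $1+\kappa_\ell$.

**Learning without conditions.** Alarm-VS does not need to know the moduli.

**Theorem 4.3.** *Run Alarm-VS with $\mathfrak P$ equal to the class of all normalized kernels. With probability at least $1-\delta$, both statements hold:*

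1. *If it stops, its output is within $\varepsilon$ of the value of every recursively optimal policy.*
2. *If $P$ satisfies Assumption 3.1 for some moduli, it stops within $\widetilde O\big(d/(\mathbf H\,\Phi^{-1}(2^{-L}\varepsilon/3)^2)\big)$ episodes.*

The proof is in Appendix F. In particular, one algorithm learns every well-posed kernel, at a rate of $\varepsilon^{-2}$ up to logarithms and an instance-dependent constant.

**Goal-directed subproblems.** Give each subproblem $k$ a known goal state $z^k$. A kernel is *single-goal* if, in the notation of Assumption 3.1,
$$\mu^*(y|c)\le\mu^\pi(y|c)\quad\text{for all } c=(k,x),\ \text{all }\pi,\ \text{and all }y\ne z^k. \tag{2}$$

This holds when optimal policies reach $z^k$ with probability one, as in the examples of Jonsson et al. It also holds, for any success probability, when the local return is the indicator of exiting in $z^k$ and $\omega_\ell(r)=r$. In that case the mass lost at $z^k$ already accounts for the entire permitted $\mathrm{TV}$ distance, so no other exit can lose mass.

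**Theorem 4.4.**

1. *Let $\mathfrak P$ be the class of normalized single-goal kernels satisfying Assumption 3.1 with $\omega_\ell(r)=\kappa r$, where $\kappa\ge1$. At every depth, with probability at least $1-\delta$, Alarm-VS is $\varepsilon$-accurate after $\widetilde O(d\kappa^2\mathbf H^2/\varepsilon^2)$ episodes.*
2. *For every $L\ge3$ there is a hierarchy with all horizons equal to $1$ and $O(1)$ states and actions per level, in which each local return is the indicator of exiting in one of two goal states. On two kernels satisfying Assumption 3.1 with $\omega_\ell(r)=r$, every algorithm needs at least $2^{L-2}$ episodes for $\varepsilon=\delta=1/4$.*

The proof is in Appendix G.

**One-sided accuracy.** One might try to avoid the lower bounds by requiring only a value of at least $\mathbf V_P^*-\varepsilon$. By Proposition 2.3, $\widetilde O(d/\varepsilon^2)$ episodes then suffice at any depth. The obstacle becomes computational.

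**Theorem 4.5.** *Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time polynomial in the size of the hierarchy has the following guarantee. Whenever Assumption 3.1 holds with $\omega_\ell(r)=r$, it returns with probability at least $2/3$ a behavior, given as a randomized circuit, of value at least $\mathbf V_P^*-1/10$. This holds even if $N=4$ and the recursively optimal policy is promised to be optimal among all behaviors.*

The proof is in Appendix H.

## 5 Related Work

The closest work is Jonsson et al. (2026), from which we take the shared primitive kernel, the accuracy criterion, and the idea of bounding changes in dynamics by local regret. For $L=1$ they obtain $\widetilde O(d\mathbf H^4H^6/\varepsilon^2)$ episodes in general and $\widetilde O(d\mathbf H^2H^2/\varepsilon^2)$ for sparse rewards. In those two settings, Theorem 4.2 gives $\widetilde O(d\mathbf H^3H^4/\varepsilon^2)$ and $\widetilde O(d\mathbf H/\varepsilon^2)$. Wen et al. (2020), Robert et al. (2023) and Drappo et al. (2024) also analyze two-level structures, under different criteria.

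For deep hierarchies, Dietterich (2000) proves asymptotic convergence and observes that tie-breaking can change the recursively optimal value. Jong and Stone (2008) give a sample complexity upper bound for a model-based learner. We know of no earlier matching bounds in the depth. Hahn et al. (2022) prove efficient PAC-learnability of the optimal value for recursive MDPs with one exit per component. Our single-goal subproblems may have many exits and have their own rewards. In two-level Stackelberg games, Bai et al. (2021) show that nearly optimal responses of the follower obstruct learning.

Several of our tools have precedents.

- Alarms are a randomized form of the escape event of Kearns and Singh (2002).
- Exploration bonuses of order $1/n$ appear in Ménard et al. (2021). Nearly horizon-free reward-free bounds are due to Zhang et al. (2021).
- The $S^2A$ lower bound uses soft covering (Wyner, 1975).
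- Theorem 4.5 stores choices on the call stack, as Etessami and Yannakakis (2015) do. It simulates the learner without the hidden assignment, as Kane et al. (2022) do.

## 6 Discussion

Sharing a primitive kernel removes the dependence on the number of high-level states, with or without a hierarchical policy. Giving each level its own objective adds a cost, which Theorem 4.1 quantifies. With linear moduli, this cost is polynomial exactly when $\mathbf H\prod_\ell(1+\kappa_\ell)$ is. If all horizons are at least $2$ and the slopes are bounded, it is a power of the flat horizon. It is superpolynomial for long chains of subproblems that each make one decision and delegate once.

Our results have several limitations. The lower bounds are worst-case over hierarchies. They use action-dependent entry states and known randomization above the first level, which the two-level model of Jonsson et al. does not include. The $S^2A$ term uses exponentially many subproblems, although the $SA\log(1/\delta)$ term needs only one per level. Alarm-VS is not computationally efficient, and we do not know whether the factors $1+\kappa_\ell$ are attainable in polynomial time. We do not claim that the factor $2^{-L}$ in Theorem 4.3 or the factor $\mathbf H^2$ in Theorem 4.4 is optimal.

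## A Alarms and High-Probability Events

**Proof of Lemma 2.1.** Let $\widehat{\mathsf P}$, $\mathsf P$ and $\mathsf Q$ be the laws of the history stopped at the first alarm. A transition is drawn only if its alarm does not ring. For each pair,
$$(1-b^t)\,\mathrm{KL}(\widehat P^t\|Q)\le b^t/4,$$
where the left side is zero if $b^t=1$. All other randomness has the same conditional law under both kernels. The chain rule gives
$$
\mathrm{KL}(\widehat{\mathsf P}\|\mathsf Q)\le\frac14\,\widehat{\mathbb E}\sum_i\mathbb I(\text{no alarm before step }i)\,b^t(s_i,a_i)=\frac{\widehat u}4 .
$$

The metric $\mathrm{He}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ satisfies $\mathrm{TV}\le\mathrm{He}\le\sqrt{\mathrm{KL}}$. It also bounds $|\sqrt{\mu(B)}-\sqrt{\nu(B)}|$ for every event $B$. Hence $|\sqrt{u_Q}-\sqrt{\widehat u}|\le\sqrt{\widehat u}/2$, which is claim 1.

The minimum of two alarm-free laws has missing mass at most either alarm probability plus the $\mathrm{TV}$ distance between the stopped laws. For claim 2 this gives $\widehat u+\sqrt{\widehat u}/2\le2\sqrt{\widehat u}$. For claim 3, we have $\mathrm{He}(\mathsf P,\mathsf Q)\le\sqrt{\widehat u}\le2\sqrt{u_P}$, which gives $u_P+2\sqrt{u_P}\le3\sqrt{u_P}$. ∎

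**Proof of Lemma 2.2.** Proposition 1 of Jonsson et al. (2020) states that the empirical distributions $\widehat p_n$ of i.i.d. samples from a law $p$ on $S$ points satisfy
$$\mathbb P\Big(\exists n\ge1:\ n\,\mathrm{KL}(\widehat p_n\|p)>\log\tfrac1{\delta'}+(S-1)\log\big(\mathrm e(1+\tfrac n{S-1})\big)\Big)\le\delta' .$$
By a union bound, $P\in\mathcal C^t$ for all $t$ with probability at least $1-\delta/2$.

Let $U_t=1-\prod_i(1-b^t(s_i,a_i))$, where the product runs over episode $t+1$. Its conditional mean $u_t$ is the alarm probability under $P$ of the behavior played. Since $U_t\in[0,1]$,
$$\mathbb E[\exp(-U_t)\mid\text{past}]\le1-(1-1/\mathrm e)u_t\le\exp(-u_t/2).$$
By Ville's inequality, with probability at least $1-\delta/2$,
$$\tfrac12\sum_{t<T}u_t\le\sum_{t<T}U_t+\log(2/\delta)\quad\text{for all }T.$$

Next, $U_t\le\sum_{s,a}\min\{1,(n^{t+1}-n^t)b^t\}$. Fix a pair and put $\bar\beta=\beta(TN)\ge1$. The first episode that visits the pair contributes at most $1$. Each later episode contributes at most
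$$4\bar\beta\min\{1,(n^{t+1}-n^t)/n^t\}\le8\bar\beta\log(n^{t+1}/n^t).$$
These terms telescope. Lemma 2.1 gives $u_t\ge\gamma/4$, so
$$T\gamma/8\le SA\big(1+8\bar\beta\log(TN)\big)+\log(2/\delta).$$
Thus $T=O\big((d/\gamma)\log^2(\mathrm eATN)\big)$. Since $A\le d$, this implies $T=\widetilde O(d/\gamma)$. ∎

**Proof of Proposition 2.3.** Play behaviors that maximize $\widehat u$ until the maximum is at most $\varepsilon^2/81$. Choose any $Q\in\mathcal C^t$ under which the return is always in $[0,1]$, and output its best behavior. On $\mathcal E$, every behavior has $3\sqrt{u_P}\le\varepsilon/2$. By Lemma 2.1, its values under $P$ and $Q$ differ by at most $\varepsilon/2$. Lemma 2.2 bounds the number of episodes. ∎

## B Properties of the Betting Example

**Proof of Proposition 3.2.** Suppose that the call below signals $\theta$. A non-neutral exit is seen with probability $z$, and it equals $\theta$. The bet $\theta$ therefore has value $z>0$, and the other bet has value $0$.

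The two exit laws differ only in where they place the mass $(1-z)w=\omega_\ell(z)$. The wrong bet thus has regret $z$ and $\mathrm{TV}$ distance $\omega_\ell(z)$. The right bet exits in $\theta$ with probability $z+\omega_\ell(z)$, and in $\circ$ otherwise. ∎

In all our constructions, the task reward of a root step is a $[0,1]$-valued function of the exit of its call. The second condition of Assumption 3.1 then follows from the first.

## C Composing One Level

We repeatedly use the following fact. If two probability laws dominate a measure with missing mass $D$, then the expectations of a function that is almost surely in $[0,1]$ under both differ by at most $D$.

The *path* of a call is the sequence of its own steps.

**Lemma C.1.** *Fix a level $\ell\ge2$, a policy for it and an initial state. Suppose that two models give exit laws $\mu(c)$ and $\mu'(c)$ to the calls below. Let $\lambda(c)\le\mu(c)\wedge\mu'(c)$ have missing mass at most $e(c)$. Run the policy with exits drawn from $\lambda$, killing the process with the missing probability. Let $m(c)$ be the expected number of times that it starts call $c$, and put $E=\sum_cm(c)e(c)$.*

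1. *The law of its complete paths is dominated by the path laws of both models and has missing mass at most $E$.*
2. *Let $\ell=L+1$, with task returns in $[0,1]$ in both models. Suppose that at each root step the killed process can reach, the expected task rewards differ by at most $e(c)$, where $c$ is the call made. Then the two root values differ by at most $2E$.*
3. *If $F$ is concave, nondecreasing and nonnegative, and $u(c)\ge0$, then*
$$\sum_cm(c)F(u(c))\le H_\ell\,F\Big(\sum_cm(c)u(c)/H_\ell\Big).$$

*Proof.* Domination holds factor by factor, and the probability of being killed is at most $E$. This proves claim 1.

For claim 2, let $\Delta_h(x)$ be the absolute difference of the two values at a state that the killed process can reach at step $h$. Split each exit law into $\lambda(c)$ and a remainder. Values of reachable states lie in $[0,1]$, so each remainder contributes between $0$ and $e(c)$. Therefore
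$$\Delta_h(x)\le2e(c)+\sum_{y,x'}\lambda(y|c)\,f_\ell(x'|x,a,y)\,\Delta_{h+1}(x').$$
Unrolling gives the bound $2E$.

For claim 3, note that $\sum_cm(c)\le H_\ell$. Place the remaining weight at $u=0$ and apply Jensen's inequality. ∎

## D Proof of Theorem 4.1

### D.1 The upper bound

Let $\mathfrak P$ be the class of normalized kernels satisfying Assumption 3.1. We work on $\mathcal E$. Since $P\in\mathfrak P\cap\mathcal C^t$, any output is $\varepsilon$-accurate. It remains to bound the stopping time.

Fix $t$, a kernel $Q\in\mathfrak P\cap\mathcal C^t$, and recursively optimal policies $\pi^P$ and $\pi^Q$. A subscript $P$ means that the kernel is $P$ and the lower levels follow $\pi^P$, and likewise for $Q$.

**Lemma D.1.** *For each call $c$ of level $\ell\le L$, there are a behavior $\rho(c)$ for that call, a measure $\lambda(c)$ and a number $e(c)$ with the following properties. Here $u(c)$ is the alarm probability of $\rho(c)$ under $P$.*

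- *(a) $\lambda(c)$ is dominated by $\mu_P^*(c)$, by $\mu_Q^*(c)$, and by the alarm-free exit law of $\rho(c)$ under $P$.*
- *(b) $\lambda(c)$ has missing mass at most $e(c)$, and $e(c)\le\Phi_\ell\big(3\sqrt{u(c)/n_\ell}\big)$.*
- *(c) If $\ell=L$, the expected task rewards of $\pi^P$ under $P$ and of $\pi^Q$ under $Q$ differ by at most $e(c)$, at every root step that makes call $c$ and is reachable under both kernels.*

*Proof.* We use induction on $\ell$. Put $\Psi_1(\eta)=\eta$ and $\Psi_\ell=H_\ell\Phi_{\ell-1}$, so that $\Phi_\ell=\phi_\ell\circ\Psi_\ell$.

*Step 1: a fixed policy.* Let $\pi$ be any policy of level $\ell$. Consider the behavior that follows $\pi$ and executes each lower call $c'$ by $\rho(c')$. Let $u^\pi$ be its alarm probability under $P$.

We construct a measure $\Lambda^\pi$ on paths that is dominated by three laws: the path law of $\pi$ in model $P$, its path law in model $Q$, and the alarm-free path law of this behavior under $P$. Its missing mass $D^\pi$ will satisfy
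$$D^\pi\le\Psi_\ell\big(3\sqrt{u^\pi/n_\ell}\big). \tag{3}$$

For $\ell=1$, this is claim 3 of Lemma 2.1. For $\ell\ge2$, take the killed process of Lemma C.1 with the measures $\lambda(c')$. Property (a) gives all three dominations. It also shows that $m(c')$ is at most the expected number of times that the behavior starts $c'$ before any alarm. Splitting the alarm event according to the call in which the first alarm rings gives
$$\sum_{c'}m(c')u(c')\le u^\pi.$$
Claims 1 and 3 of Lemma C.1, with $F(u)=\Phi_{\ell-1}(3\sqrt{u/n_{\ell-1}})$, now give (3).

*Step 2: choosing the policy.* Suppose that $V_Q^*(c)\ge V_P^*(c)$. Let $\pi$ be the policy that $\pi^Q$ uses in $c$, let $\rho(c)$ be the associated behavior, and put $D=D^\pi$. Both path laws dominate $\Lambda^\pi$, so
$$V_P^*(c)-V_P^\pi(c)\le V_Q^\pi(c)-V_P^\pi(c)\le D.$$
Assumption 3.1 for $P$ gives $\mathrm{TV}(\mu_P^\pi(c),\mu_P^*(c))\le\omega_\ell(D)$.

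Let $\lambda^\pi$ be the exit marginal of $\Lambda^\pi$, and set
$$\lambda(c)=\lambda^\pi\wedge\mu_P^*(c),\qquad e(c)=D+\omega_\ell(D).$$
Property (a) holds because $\mu_Q^\pi(c)=\mu_Q^*(c)$. Since $\lambda^\pi\le\mu_P^\pi(c)$, taking the minimum removes mass at most $\omega_\ell(D)$. Together with (3), this gives (b). For (c), changing the model from $Q$ to $P$ costs at most $D$, and then changing $\pi$ to the policy of $\pi^P$ costs at most $\omega_L(D)$.

If $V_Q^*(c)<V_P^*(c)$, take the policy of $\pi^P$, use Assumption 3.1 for $Q$, and set $\lambda(c)=\lambda^\pi\wedge\mu_Q^*(c)$. The same argument applies. ∎

Let $\bar u$ be the largest alarm probability under $P$ of any behavior for a full episode. Fix a root policy. The calculation in Step 1 bounds the quantity $E$ of Lemma C.1 by $\Phi(3\sqrt{\bar u/\mathbf H})$. By claim 2 of that lemma, maximizing over root policies gives
$$|\mathbf V_P^{\pi^P}-\mathbf V_Q^{\pi^Q}|\le2\,\Phi\big(3\sqrt{\bar u/\mathbf H}\big).$$
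Lemma 2.1 also gives
$$|\mathbf V_Q^{\pi^P}-\mathbf V_P^{\pi^P}|\le3\sqrt{\bar u}\le\Phi\big(3\sqrt{\bar u/\mathbf H}\big). \tag{4}$$

Let $\eta=\Phi^{-1}(\varepsilon/3)$. If $\max\widehat u\le4\mathbf H\eta^2/81$, then $\bar u\le\mathbf H\eta^2/9$. The last two displays then show that $\widehat\pi=\pi^P$ passes the stopping test. Lemma 2.2 completes the proof. ∎

### D.2 The lower bound

Let $\eta=\Phi^{-1}(6\varepsilon)$ and $\alpha=4\eta$. Since $\Phi(\eta)\ge2\eta$, we have $\alpha\le1/4$. Put $q=\lfloor(S-3)/3\rfloor$ and $x_1=\omega_1(\eta)$.

**The first level.** There are $q$ start states, $2q$ outcome states $(j,\sigma)\in\{1,\dots,q\}\times\{\pm1\}$, and absorbing exits $+,-,\circ$. Any remaining states are absorbing and unused. Each start state has one default action and $A-1$ *arms*, giving $M=q(A-1)=\Omega(SA)$ arms in total.

- The default action earns $1/2+3\eta$. It moves to $-$ with probability $x_1$, and to $\circ$ otherwise.
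- An arm with parameter $v\in\{\pm1\}^q\cup\{0\}$ moves to $(j,\sigma)$ with probability $p_v(j,\sigma)=(1+2\alpha\sigma v_j)/(2q)$.
- From an outcome state, every action moves to $+$ with probability $x_1$, and to $\circ$ otherwise.

The subproblems are indexed by a set $\mathcal K\subseteq\{\pm1\}^q$. Subproblem $k$ earns $1$ at outcome $(j,\sigma)$ if $\sigma=k_j$. An arm therefore has value $1/2+\alpha\langle k,v\rangle/q$.

In a *null* kernel, $\langle k,v\rangle\le q/2$ for every arm and every $k\in\mathcal K$. An *alternative* kernel has exactly one exception: one arm has $v=k$ for one $k\in\mathcal K$.

In the exceptional call, that arm is optimal and the default action has regret $\eta$. In every other call, the default action is optimal and each arm has regret at least $\eta$. All arms have the same exit law, at distance $x_1=\omega_1(\eta)$ from that of the default action. Assumption 3.1 therefore holds at level $1$. The exceptional call signals $+$ and all other calls signal $-$, with strength $x_1$.

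**The higher levels.** Levels $2,\dots,L$ are betting levels. At each step the root selects any call of level $L$. It earns $1$ the first time that a call exits in $+$. All these kernels are normalized.

Let $x_\ell$ be the signal strengths. Define $a_1=x_1$ and $a_\ell=\phi_\ell(H_\ell a_{\ell-1})$. Since $\omega_1(\eta)\ge\eta$, concavity gives
$$\Phi_\ell(\eta)/2\le a_\ell\le\Phi_\ell(\eta)\le6\varepsilon<1.$$

We claim that $a_\ell/(1+a_\ell)\le x_\ell\le a_\ell$. Assume this at level $\ell-1$ and put $a=H_\ell a_{\ell-1}$. By Bernoulli's inequality, $z=1-(1-x_{\ell-1})^{H_\ell}$ lies in $[a/(1+a),\,a]$. Hence $\phi_\ell(z)\le a_\ell<1$, so Proposition 3.2 applies. By concavity,
$$x_\ell=\phi_\ell(z)\ge\frac{\phi_\ell(a)}{1+a}\ge\frac{a_\ell}{1+a_\ell},$$
which proves the claim.

The same calculation at the root uses $H_{L+1}a_L\ge3\varepsilon$. It shows that $\mathbf V^*\ge3\varepsilon/(1+3\varepsilon)>2\varepsilon$ for alternative kernels. For null kernels, $\mathbf V^*=0$.

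The exit law of a first-level policy does not depend on the arm parameters. Each hierarchical policy therefore has the same value under all these kernels. Stop a learner after $T=T^*(\varepsilon,\delta)$ episodes, and declare "null" if its output has value at most $\varepsilon$. This test has error probability at most $\delta$ and makes at most $T\mathbf H$ arm pulls.

**The term $SA\log(1/\delta)$.** Take $\mathcal K=\{k\}$ and the null kernel with all parameters equal to $0$. Some arm is pulled at most $T\mathbf H/M$ times in expectation. Change its parameter to $k$. We have
$$\mathrm{KL}(p_0\|p_k)=-\tfrac12\log(1-4\alpha^2)\le4\alpha^2.$$
By the chain rule, the divergence between the two experiments is at most $4\alpha^2T\mathbf H/M$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Thus
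$$T\ge\frac{M\log(1/(4\delta))}{4\alpha^2\mathbf H}. \tag{5}$$

**The term $S^2A$.** If $q$ is below an absolute constant, (5) already proves the theorem. Otherwise let
$$K=\lceil\exp(q/20)\rceil,\qquad n=\lfloor q/(160\alpha^2)\rfloor.$$
Draw two lists $\mathcal K_0$ and $\mathcal K$, each of $K$ independent uniform sign vectors. By Hoeffding's inequality, the probability that two of these vectors have inner product above $q/2$ is at most $2K^2\exp(-q/8)\le8\exp(-q/40)$.

Let $G_0$ and $G$ be the averages of $p_v^{\otimes n}$ over the two lists. They are independent and have the same mean. Since $\sum p_v^2/p_0=1+4\alpha^2$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\,\mathrm{TV}(G_0,G)\le\frac12\sqrt{\mathbb E\sum\frac{(G_0-G)^2}{p_0^{\otimes n}}}\le\frac12\sqrt{\frac{2(1+4\alpha^2)^n}K}\le\exp(-q/80).
$$
For large $q$ we can therefore fix lists whose pairwise inner products are all at most $q/2$ and for which $\mathrm{TV}(G_0,G)\le1/10$.

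Draw all arm parameters independently from $\mathcal K_0$. This always gives a null kernel. Suppose that $T\mathbf H/M\le q/(1600\alpha^2)$. By Markov's inequality, some arm $i$ is pulled more than $n$ times with probability at most $1/10$. Let $B$ be the event that the test declares "null" and pulls arm $i$ at most $n$ times. Then $\mathbb P(B)\ge8/10$.

Now draw the parameter of arm $i$ from $\mathcal K$ instead. This always gives an alternative kernel. The event $B$ is determined by the first $n$ outcomes of arm $i$ and by independent randomness whose law has not changed. Its probability is therefore still at least $7/10$, which contradicts the error bound $\delta$. Hence
$$T>\frac{Mq}{1600\,\alpha^2\mathbf H}.$$
Together with (5) and $\alpha=4\eta$, this proves the lower bound. ∎

## E Proof of Theorem 4.2

We work on $\mathcal E$ and fix $t$. Treat the alarm as an extra exit in the empirical model. Let $\widehat\mu(c)$ and $\widehat u(c)$ be the empirical exit law and alarm probability of the chosen policies. We prove by induction on the level that
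$$
\mathrm{TV}(\mu^*(c),\widehat\mu(c))\le e(c)\le\overline\Phi_\ell\Big(\eta+\frac{\widehat u(c)}{\eta\,n_\ell}\Big). \tag{6}
$$

For any policy $\pi$ of level $\ell$, compare its empirical path law with its true path law under optimal lower levels. Their $\mathrm{TV}$ distance is at most $E^\pi(c)$:

- At level $1$, this follows from claim 2 of Lemma 2.1 and the inequality $2\sqrt u\le\eta+u/\eta$.
- At higher levels, apply Lemma C.1 with $\lambda=\mu^*\wedge\widehat\mu$. Its weights $m$ are at most the expected call counts $\widehat m$ in the empirical model.

Hence $|V^\pi(c)-\widehat V^\pi(c)|\le E^\pi(c)$ for every $\pi$. For the chosen policy,
$$V^*(c)\le\widehat V^\pi(c)+E^\pi(c)\le V^\pi(c)+2E^\pi(c).$$
Assumption 3.1 and the triangle inequality give the first inequality in (6). At level $L$, they also show that the optimal and empirical expected task rewards differ by at most $e(c)$ at reachable root steps.

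The second inequality in (6) is immediate at level $1$. At higher levels it follows from the identity $\widehat u(c)=\sum_{c'}\widehat m(c')\widehat u(c')$ and Jensen's inequality, as in claim 3 of Lemma C.1.

By claim 2 of Lemma C.1, the value of each root policy $\pi$ under optimal lower levels is within $2E^\pi$ of $\widehat{\mathbf V}^\pi$. The chosen root policy maximizes $\widehat{\mathbf V}^\pi+2E^\pi$, so $|\mathbf V_P^*-\widehat{\mathbf V}^\pi|\le2E^\pi$. By Lemma 2.1, the true value of the returned hierarchical policy is within $2\sqrt{\widehat u}$ of $\widehat{\mathbf V}^\pi$.

At stopping, $\widehat u\le\mathbf H\eta^2$. One more application of Jensen's inequality gives $E^\pi\le\overline\Phi(2\eta)$. Also $2\sqrt{\widehat u}\le2\mathbf H\eta\le\overline\Phi(2\eta)$. The total error is at most $3\overline\Phi(2\eta)=\varepsilon$. Lemma 2.2 with $\gamma=\mathbf H\eta^2$ bounds the number of episodes. ∎

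## F Proof of Theorem 4.3

The first statement holds on $\mathcal E$ by the stopping rule. For the second, we repeat Lemma D.1 for an arbitrary normalized $Q\in\mathcal C^t$, with $2^\ell\Phi_\ell$ in place of $\Phi_\ell$ in (b). Step 1 is unchanged, except that the right side of (3) is multiplied by $2^{\ell-1}$.

In Step 2, let $\pi$ and $\pi'$ be the policies that $\pi^P$ and $\pi^Q$ use in $c$. Put $D=\max\{D^\pi,D^{\pi'}\}$, and let $\rho(c)$ be the behavior of a policy attaining this maximum. Since $\pi'$ is optimal in model $Q$,
$$V_P^\pi(c)-V_P^{\pi'}(c)\le V_Q^\pi(c)-V_Q^{\pi'}(c)+2D\le2D.$$
Assumption 3.1 for $P$ shows that $\mu_P^\pi(c)\wedge\mu_P^{\pi'}(c)$ has missing mass at most $\omega_\ell(2D)$.

Set $\lambda(c)=\lambda^\pi\wedge\lambda^{\pi'}$, which satisfies (a). Replacing each of the two exit laws by its sub-measure removes mass at most $D$. We may therefore take
$$e(c)=\phi_\ell(2D)\le2^\ell\,\Phi_\ell\big(3\sqrt{u(c)/n_\ell}\big),$$
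where the inequality uses concavity. The task rewards differ by at most $D+\omega_L(2D)$, so (c) holds as well.

The end of Appendix D.1 now applies with $2^L\Phi$ in place of $\Phi$. ∎

## G Proof of Theorem 4.4

**One goal state.** We work on $\mathcal E$ and fix $Q\in\mathfrak P\cap\mathcal C^t$. Let $D(c)$ be the maximum over policies of the $\mathrm{TV}$ distance between the path laws of $c$ in models $P$ and $Q$. Let $\bar u(c)$ be the largest alarm probability under $P$ of any behavior for $c$.

For a set $B$ of exits that excludes the goal, (2) gives $\mu_P^*(B|c)=\min_\pi\mu_P^\pi(B|c)$, and likewise for $Q$. These two minima differ by at most $D(c)$. Every set of exits either excludes the goal or has a complement that does. Hence
$$\mathrm{TV}(\mu_P^*(c),\mu_Q^*(c))\le D(c).$$

We show by induction that $D(c)\le3n_\ell\sqrt{\bar u(c)}$. Level $1$ follows from Lemma 2.1. At higher levels, apply Lemma C.1 with $\lambda=\mu_P^*\wedge\mu_Q^*$.

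For each step $h$, one available behavior follows the given policy and the lower levels of $\pi^P$ until step $h$, and then maximizes the alarm probability of the current call. Thus the contribution of step $h$ to $\sum_{c'}m(c')\bar u(c')$ is at most $\bar u(c)$. Summing over $h$ gives
$$\sum_{c'}m(c')\bar u(c')\le H_\ell\,\bar u(c).$$
Claims 1 and 3 of Lemma C.1 complete the induction.

At level $L$, the argument of Step 2 in Lemma D.1 bounds the difference in task rewards by $(1+\kappa)D(c)$. Claim 2 of Lemma C.1 then gives
$$|\mathbf V_P^*-\mathbf V_Q^*|\le6(1+\kappa)\mathbf H\sqrt{\bar u}.$$
By the first inequality in (4), the algorithm stops once $15\kappa\mathbf H\sqrt{\bar u}\le\varepsilon$. Lemmas 2.1 and 2.2 give the stated bound.

**Two goal states.** Let level $1$ have one start state and one action. Under kernel $P_\theta$, where $\theta\in\{+,-\}$, it exits in $\theta$ with probability $x_1=2^{1-L}$, and in $\circ$ otherwise. Levels $2,\dots,L$ are betting levels with horizon $1$ and $\omega_\ell(r)=r$. The signal strength doubles at each level, so $x_L=1$. The root makes one call and earns $1$ if the sign is $+$. Thus $\mathbf V^*=1$ under $P_+$ and $\mathbf V^*=0$ under $P_-$.

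Append the local return to each non-neutral exit, giving return $1$ to such exits at level $1$. Parents ignore this bit. Each local return is now the indicator of the two goal states $(+,1)$ and $(-,1)$.

Assumption 3.1 still holds. If the level below has strength $x$, the right bet puts mass $x$ on each of $(\theta,1)$ and $(\theta,0)$. The wrong bet puts mass $x$ on each of $(\theta,0)$ and $(-\theta,0)$. Both the $\mathrm{TV}$ distance and the regret equal $x$.

The value of a fixed policy differs by at most $x_1\le1/4$ between the two kernels. No policy is therefore $1/4$-accurate for both. The two runs of a learner can be coupled to agree until a non-neutral primitive exit occurs, which happens within $T$ episodes with probability at most $Tx_1$. The two success probabilities sum to at most $1+Tx_1$. Hence $3/2\le1+Tx_1$, and $T\ge2^{L-2}$. ∎

## H Proof of Theorem 4.5

Håstad (2001) proves that, for every $\xi>0$, it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which at most a fraction $7/8+\xi$ of the clauses can be satisfied. We use the threshold $0.89$.

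Given such a formula with $n$ variables and $m$ clauses, put $J=n+m$. We build the following hierarchy, whose size is polynomial in $n+m$.

1. *Amplifiers.* Levels $1,\dots,J$ are those of the construction in Appendix G with depth $J$, with one entry state for each variable. For $v\in\{+,-\}^n$, kernel $P_v$ gives sign $v_i$ to entry $i$. Under recursively optimal policies, call $i$ of level $J$ returns $v_i$ with probability one.

2. *A clause level.* Level $J+1$ has one action, zero reward and horizon $4$. Its first step makes a dummy call and draws a uniform clause $j$. The other three steps call the amplifiers of the variables in $j$. It exits with $j$, the three results, and a flag equal to $0$.

3. *Variable levels.* Level $J+1+i$, for $i=1,\dots,n$, has horizon $1$. It chooses $b_i\in\{+,-\}$, calls the level below, and passes on the exit. It sets the flag to $1$ if $b_i$ satisfies a literal of variable $i$ in clause $j$. Its local return is $1$, unless variable $i$ occurs in $j$ and its stored result differs from $b_i$, in which case the return is $0$.

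4. *The root* makes one call and earns the flag.

Here $N=4$. Under $P_v$, the choice $b_i=v_i$ is optimal. The regret of the other choice is the probability that variable $i$ occurs in $j$. Outside that event, the two choices give the same exit. Assumption 3.1 therefore holds with $\omega_\ell(r)=r$. If $v$ satisfies the formula, then $\mathbf V^*=1$, which is the largest possible value.

Every behavior chooses all of $b_1,\dots,b_n$ before any transition occurs, and in particular before the clause is drawn. Under any kernel, its value is the expected fraction of clauses satisfied by $b$.

Suppose that the learner in the statement exists. Run it up to its time bound on the kernel whose primitive transitions from start states always lead to $\circ$. This simulation requires no knowledge of $v$.

If some $v$ satisfies the formula, the simulation can be coupled with a run on $P_v$. Each of the polynomially many primitive transitions differs with probability $2^{1-J}$. With probability at least $2/3-o(1)$, the simulation therefore returns a behavior of value at least $0.9$. An assignment sampled from that behavior satisfies more than a fraction $0.89$ of the clauses with probability at least $1/11$.

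We accept the formula if this happens in any of a constant number of repetitions. The procedure runs in polynomial time, accepts satisfiable formulas with probability at least $1/2$, and never accepts a formula whose optimum is at most $0.89$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
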